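\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cO}{\overline{\Omega}}
\newcommand{\cOs}{\overline{\Omega^*}}

\begin{document}
\title{Unimodal $\lambda$-exponential families and symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The likelihood equation of a $\lambda$-exponential family can be solved by a fixed-point iteration. For the Dirichlet perturbation model on the simplex, the iteration finds the maximum likelihood estimate from every initial value. We ask which convex sets can take the place of the simplex. The model has a natural counterpart on every convex set without lines, and we prove that its fixed point is unique for every sample if and only if the cone over the set is symmetric. On any other set, a sample with only two distinct values can trap the iteration at a false maximum. The proof rests on a rigidity theorem for arbitrary proper convex cones. It shows, in particular, that Vinberg's $*$-map reverses the order only when the cone is symmetric.
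\end{abstract}

\section{Introduction} \label{sec:intro}
Let $K \subset \R^d$, $d \geq 1$, be an open convex set which contains no line and satisfies $0 \in \overline{K}$. Let $\nu$ be a Borel measure whose support has closed convex hull $\overline{K}$. For $\lambda < 0$, the {\it $\lambda$-exponential family} \cite{WZ22} with statistic $F(y) = y$ consists of the $\nu$-densities
\begin{equation} \label{eqn:family}
p(y; \theta) = (1 + \lambda \theta \cdot y)^{1/\lambda} e^{-\varphi(\theta)}, \quad \theta \in \Theta.
\end{equation}
Here $\Theta$ is the interior of $\{\theta : 1 + \lambda \theta \cdot y > 0 \text{ on } K\}$, and we suppose that the potential $\varphi$ is finite on $\Theta$.

\begin{definition}[Unimodal family]
The family \eqref{eqn:family} is unimodal if, for every $n \geq 1$ and all $y_1, \ldots, y_n \in K$, the log likelihood $\ell(\theta) = \sum_i \log p(y_i; \theta)$ has exactly one critical point in $\Theta$.
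\end{definition}

In terms of the dual parameter $\eta = \nabla \varphi(\theta) / (1 - \lambda \nabla \varphi(\theta) \cdot \theta)$, the critical points of $\ell$ are the fixed points of the map
\begin{equation} \label{eqn:T}
T(\eta) = \sum_{i = 1}^n w_i y_i, \quad w_i = \frac{1/(1 + \lambda \theta \cdot y_i)}{\sum_{j} 1/(1 + \lambda \theta \cdot y_j)}.
\end{equation}
Tian, Wong, Yang and Zhang \cite{TWYZ25} proposed to compute the maximum likelihood estimate (MLE) by iterating $T$. They proved that each step increases the likelihood, and left the uniqueness of the fixed point open. Their main example is the {\it Dirichlet perturbation}, where $K = (0, \infty)^d$ is a projective image of the simplex. There the iteration amounts to Sinkhorn scaling of the data matrix, and the fixed point is unique. We ask what it is about the simplex that makes this work.

To state the answer, put $N = d + 1$ and $\tilde{y} = (1, y)$. The cone $\Omega = \{t \tilde{y} : t > 0, y \in K\} \subset \R^N$ is {\it proper}, meaning that it is open and convex and its closure contains no line. Let $\Omega^*$ be its open dual cone. The {\it characteristic functions} of the two cones are
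\begin{equation} \label{eqn:chi}
\chi(u) = \int_{\Omega^*} e^{-\xi \cdot u} \dd \xi \quad (u \in \Omega), \qquad \chi_*(\xi) = \int_{\Omega} e^{-\xi \cdot u} \dd u \quad (\xi \in \Omega^*).
\end{equation}
They tend to infinity at the boundary \cite[Chapter I]{FK94}. The Dirichlet perturbation with noise level $\sigma = -\lambda$ has reference measure $\chi(\tilde{y})^{1 - 1/(N\sigma)} \dd y$. This formula defines a model on every $K$ as long as $(d - 1)\sigma < 1$. We prove that {\it the model is unimodal if and only if $\Omega$ is symmetric}, that is, homogeneous under its linear automorphisms and self-dual for some inner product. Among bounded sets, this leaves triangles and ellipses when $d = 2$. When $d = 3$ it leaves tetrahedra, ellipsoids and solid cones with an elliptic base.

The classification holds for every family whose potential satisfies a one-sided volume bound (Theorem \ref{thm:main}). In Section \ref{sec:unique} we reduce it to a statement about convex cones (Theorem \ref{thm:rigidity}), which is proved in Section \ref{sec:rigidity}. In Section \ref{sec:Dirichlet} we apply it to the perturbation model and to reference measures with bounded density.

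Uniqueness is known for several heavy-tailed models with a large symmetry group, notably the Cauchy families \cite{C75,KT91}, where it can be explained by geodesic convexity \cite{S23}. Our contribution goes the other way: we assume no symmetry and no boundary regularity, and obtain the group from uniqueness. The closest work is that of Izmestiev \cite{I14} on fitting centroids by a projective transformation, which corresponds to Lebesgue measure and $\lambda = -1/N$. He proved uniqueness for the ball and showed that it fails for some convex bodies. Corollary \ref{cor:centroid} determines all the bodies for which it holds.

On the geometric side, Kai \cite{K08} proved that a {\it homogeneous} cone is symmetric if and only if Vinberg's $*$-map $-\nabla \log \chi$ and its inverse reverse the order. Walsh \cite{W14} proved that a proper cone is symmetric if it admits a bijection onto a proper cone which is homogeneous of degree $-1$ and reverses the order {\it in both directions}. For the $*$-map, Theorem \ref{thm:rigidity} needs neither homogeneity nor any condition on the inverse. One direction is not enough for general maps, since the negative gradient of the logarithmic barrier of any polyhedral cone reverses the order.

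\section{Uniqueness via homogeneous coordinates} \label{sec:unique}
Write $\alpha = -1/\lambda > 0$, and define on $\Omega^*$ the functions
\[
Z(\xi) = \int (\xi \cdot \tilde{y})^{-\alpha} \dd \nu(y), \qquad \Phi(\xi) = \frac{N}{\alpha} \log Z(\xi).
\]
Since $0 \in \overline{K}$, each ray of $\Omega^*$ contains exactly one point $(1, \lambda \theta)$ with $\theta \in \Theta$, and $\varphi(\theta) = \log Z(1, \lambda \theta)$. The function $Z$ is the Laplace transform of the image of $t^{\alpha - 1} \dd t \, \dd \nu(y) / \Gamma(\alpha)$ under $(t, y) \mapsto t \tilde{y}$. Hence $\Phi$ is real analytic with positive definite Hessian. Differentiation shows that $-\nabla \Phi(1, \lambda \theta)$ is a positive multiple of $(1, \eta)$. So $-\nabla \Phi$ is a diffeomorphism from $\Omega^*$ onto the cone over the dual parameter set $\Xi$, which is an open subset of $K$.

\begin{assumption} \label{ass:steep}
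The dual parameter set is $\Xi = K$.
\end{assumption}

Every unimodal family satisfies this assumption, because for $n = 1$ the likelihood equation reads $\eta = y_1$. It also holds whenever $Z = \infty$ on $\partial \Omega^*$, because the mean map of a regular exponential family is onto the interior of the convex support \cite[Theorems 8.2 and 9.2]{B78}.

Under Assumption \ref{ass:steep}, we define the {\it homogeneous dual potential}
\begin{equation} \label{eqn:G}
G(u) = \sup_{\xi \in \Omega^*} \{ -\xi \cdot u - \Phi(\xi) \}, \quad u \in \Omega.
\end{equation}
Up to an additive constant, $G(1, \eta)$ is $N/\alpha$ times the dual potential $\psi(\eta)$ of \cite{TWYZ25}. The function $G$ is real analytic and $G(tu) = G(u) - N \log t$. We write
\[
\xi(u) = -\nabla G(u), \qquad H(u) = \nabla^2 G(u).
\]
Then $\xi(\cdot)$ is the inverse of $-\nabla \Phi$, and $H(u) = \nabla^2 \Phi(\xi(u))^{-1}$. Euler's identity gives
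\begin{equation} \label{eqn:Euler}
\xi(u) \cdot u = N, \qquad H(u) u = \xi(u).
\end{equation}
Given a sample, let
\[
L(\xi) = \Phi(\xi) + \frac{N}{n} \sum_{i = 1}^n \log (\xi \cdot \tilde{y}_i), \qquad \tilde{T}(u) = \frac{N}{n} \sum_{i = 1}^n \frac{\tilde{y}_i}{\xi(u) \cdot \tilde{y}_i}.
\]
The function $L$ is constant on rays and $\ell(\theta) = -\frac{n \alpha}{N} L(1, \lambda \theta)$. The map $\tilde{T}$ acts on rays as $T$, and $\nabla L(\xi(u)) = \tilde{T}(u) - u$.

We write $u \leq v$ if $v - u \in \cO$. Hilbert's projective metric is $d_\Omega(u, v) = \log \inf \{ t/s : su \leq v \leq tu, \ s, t > 0 \}$, and we put $d_K(y, y') = d_\Omega(\tilde{y}, \tilde{y}')$. Part (i) of the next result adapts the argument of Franklin and Lorenz \cite{FL89} for Sinkhorn scaling.

\begin{proposition}[Two tests] \label{prop:tests}
Let Assumption \ref{ass:steep} hold.
\begin{enumerate}
\item[(i)] Suppose $H(u) \cO \subset \cOs$ for all $u \in \Omega$. Then the family is unimodal, the fixed point $\hat{\eta}$ is the MLE, and for all $\eta \in K$ we have
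\begin{equation} \label{eqn:rate}
d_K(T(\eta), \hat{\eta}) \leq \tanh (\Delta/4) \, d_K(\eta, \hat{\eta}), \quad \Delta = \max_{i, j} d_K(y_i, y_j).
\end{equation}
\item[(ii)] Suppose $a \cdot H(a + b) b < 0$ for some $a, b \in \Omega$. Then there is a sample with two distinct values for which $\ell$ has two nondegenerate local maxima of different heights. Both are attracting fixed points of $T$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The functions $c_i(u) = 1/(\xi(u) \cdot \tilde{y}_i)$ preserve the order and are homogeneous of degree one. So $c = (c_i) : \Omega \to (0, \infty)^n$ does not increase Hilbert's metric. Since Hilbert balls are convex, the linear map $c \mapsto \sum_i c_i \tilde{y}_i$ sends $(0, \infty)^n$ into a set of diameter at most $\Delta$. By Birkhoff's theorem \cite{B57}, it contracts by the factor $\tanh(\Delta/4)$. Thus $T$ is a contraction with values in the compact set $\conv\{y_i\}$. It has a unique fixed point, and \eqref{eqn:rate} holds.

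The fixed point is the MLE because every trajectory converges to it and $\ell$ is monotone along trajectories \cite[Theorem 1]{TWYZ25}. In the present setting, the monotonicity follows from $\log x \leq x - 1$: for $u' = \tilde{T}(u)$, $\xi = \xi(u)$ and $\xi' = \xi(u')$,
\[
L(\xi') - L(\xi) \leq \left( \Phi(\xi') + \xi' \cdot u' \right) - \left( \Phi(\xi) + \xi \cdot u' \right) \leq 0.
\]

(ii) The vectors $a$ and $b$ are linearly independent, as $H$ is positive definite. Let $u_t = e^t a + b$ and $\rho(t) = e^t \xi(u_t) \cdot a / N \in (0, 1)$. By \eqref{eqn:Euler} and homogeneity,
\[
\rho(-\infty) = 0, \quad \rho(+\infty) = 1, \quad N \rho'(t) = e^t a \cdot H(u_t) b.
\]
Since $\rho'(0) < 0$, each value near $\rho(0)$ is taken at least three times. As $\rho$ is analytic, we can choose an open interval $I$ of such values which are all regular. For $\pi \in I$, let $t_1(\pi) < t_2(\pi)$ be the smallest and largest solutions of $\rho(t) = \pi$. They are smooth in $\pi$, and $\rho'(t_j) > 0$.

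For rational $\pi \in I$, place a fraction $\pi$ of the points $\tilde{y}_i$ on the ray of $a$ and the others on the ray of $b$. Up to an additive constant, $L$ equals
\[
L_\pi(\xi) = \Phi(\xi) + N \pi \log (\xi \cdot a) + N (1 - \pi) \log (\xi \cdot b).
\]
Let $t = t_j(\pi)$, $a' = e^t a$, $\xi = \xi(u_t)$ and $H = H(u_t)$. Then $\xi \cdot a' = N\pi$ and $\xi \cdot b = N(1 - \pi)$, so $\tilde{T}(u_t) = u_t$. Moreover,
\[
\nabla^2 L(\xi) = H^{-1} - A, \quad D\tilde{T}(u_t) = AH, \quad \text{where } A = \frac{a' a'^\top}{\xi \cdot a'} + \frac{b b^\top}{\xi \cdot b}.
\]
The matrix $AH$ is similar to a positive semidefinite matrix of rank two. It fixes $u_t$, and by \eqref{eqn:Euler} its trace is $2 - \rho'(t)/(\pi(1 - \pi)) < 2$. Its other eigenvalues therefore lie in $[0, 1)$. So the corresponding fixed point of $T$ is attracting. Also $\nabla^2 L(\xi)$ is positive semidefinite with kernel $\R \xi$, which gives a nondegenerate local maximum of $\ell$. Finally,
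\[
\frac{\dd}{\dd \pi} L_\pi \big( \xi(u_{t_j(\pi)}) \big) = N \log \frac{\xi \cdot a}{\xi \cdot b} = N \left( \log \frac{\pi}{1 - \pi} - t_j(\pi) \right).
\]
Since $t_1 < t_2$, the two heights agree for at most one $\pi \in I$. \qed
\end{proof}

\begin{remark} \label{rem:open}
The construction in (ii) works for every sufficiently large $n$, and the two maxima persist under small changes of the sample. So we may also take the $y_i$ distinct. If $\nu$ has full support, such samples have positive probability.
\end{remark}

\begin{example}[Half-line and square] \label{eg:square}
For the $q$-Gaussian scale family in \cite{TWYZ25} with $-2 < \lambda < 0$, we have $K = (0, \infty)$ and $Z(\xi) \propto \xi_0^{1/2 - \alpha} \xi_1^{-1/2}$. Here $H$ is diagonal, so part (i) applies.

Now let $\nu$ be Lebesgue measure on $K = \{|y^1| + |y^2| < 1\}$ and let $\lambda = -1/3$. With $\lambda \theta = (s, t)$, integration gives $e^{\varphi(\theta)} = 2/((1 - s^2)(1 - t^2))$. For the sample $(\pm c, 0)$,
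\[
\ell = 2 \log (1 - s^2) + 2 \log (1 - t^2) - 3 \log (1 - c^2 s^2) - 2 \log 2.
\]
If $2/3 < c^2 < 1$, the origin is a saddle and there are two maxima, given by $s^2 = 3 - 2/c^2$ and $t = 0$ (compare the examples in \cite{I14}).
\end{example}

There is a gap between the two tests. We close it for the following class.

\begin{definition}[Volume bound] \label{def:bound}
The family is volume-bounded if $\Phi - \log \chi_*$ is bounded above on $\Omega^*$. Equivalently, there is $C > 0$ such that
\begin{equation} \label{eqn:bound}
\left( \int (\xi \cdot \tilde{y})^{-\alpha} \dd \nu(y) \right)^{1/\alpha} \leq C \left( \int_K (\xi \cdot \tilde{y})^{-N} \dd y \right)^{1/N}, \quad \xi \in \Omega^*.
\end{equation}
\end{definition}

The condition limits the mass that $\nu$ can put in small caps of $K$. We use it through the volume of the {\it Macbeath region} at $u \in \Omega$, namely
\[
V(u) = \vol (B_u), \qquad B_u = \{ v \in \R^N : -u \leq v \leq u \}.
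\]
The following estimates are standard. The classical results of convex geometry that we quote by name can be found in \cite{S14}.

\begin{lemma} \label{lem:volume}
There is $C = C(N)$ such that for every proper cone $\Omega \subset \R^N$ and every $u \in \Omega$ we have $C^{-1} \leq \chi(u) V(u) \leq C$. Moreover, there is $\xi_u \in \Omega^*$ with $\xi_u \cdot u = N$ and $\chi_*(\xi_u) \leq C V(u)$.
\end{lemma}
\begin{proof}
The set $P = \{\xi \in \cOs : \xi \cdot u \leq 1\}$ has volume $\chi(u)/N!$. The polar of $B_u$ is $\conv(P \cup -P)$, which lies between $P$ and $P - P$. By the Rogers--Shephard inequality, its volume is comparable to $\chi(u)$. By John's theorem, the product of the volumes of a symmetric convex body and its polar is comparable to $1$. This proves the first claim.

Choose $\xi_u$ so that the density proportional to $e^{-\xi_u \cdot v}$ on $\Omega$ has mean $u$. Then $\xi_u \cdot u = N$, and $u$ is the centroid of the section $S = \{v \in \cO : \xi_u \cdot v = N\}$. By Minkowski's inequality for the centroid, $u - (S - u)/d \subset S$. So $B_u$ contains the pyramid with base $(S - u)/d$ and apex $-u$. Its volume is $d^{-d} N^N \chi_*(\xi_u)/N!$. \qed
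\end{proof}

We can now state the main result.

\begin{theorem}[Unimodality and symmetry] \label{thm:main}
For a volume-bounded family satisfying Assumption \ref{ass:steep}, the following are equivalent.
\begin{enumerate}
\item[(i)] The family is unimodal.
\item[(ii)] The map $T$ has only one fixed point for every sample in $K$ with two distinct values.
\item[(iii)] The cone $\Omega$ is symmetric and $\Phi - \log \chi_*$ is constant.
\end{enumerate}
If they hold, the iteration converges to the MLE from every initial value, at the rate \eqref{eqn:rate}. If they fail, there are a two-valued sample and a nonempty open set of initial values from which it converges to a point that is not an MLE.
\end{theorem}
\begin{proof}
Taking $\xi = \xi_u$ in \eqref{eqn:G} and using Lemma \ref{lem:volume}, we get
\[
G(u) \geq -N - \log \chi_*(\xi_u) - C \geq \log \chi(u) - C'.
\]
So $G$ satisfies the hypotheses of Theorem \ref{thm:rigidity} below.

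When $\Omega$ is symmetric, the conjugation \eqref{eqn:G} takes $\log \chi_*$ to $\log \chi$ plus a constant. Indeed, the conjugate and $\log \chi$ both satisfy $f(Au) = f(u) - \log |\det A|$ for all $A$ in the transitive group $\mathrm{Aut}(\Omega)$. As conjugation is an involution, (iii) is equivalent to condition (c) of Theorem \ref{thm:rigidity}.

If (iii) holds, that theorem shows that Proposition \ref{prop:tests}(i) applies. This gives (i), (ii) and the convergence. If (iii) fails, it shows that Proposition \ref{prop:tests}(ii) applies. Then (i) and (ii) fail, and the lower of the two maxima attracts an open set. \qed
\end{proof}

\section{Rigidity of the dual potential} \label{sec:rigidity}
In this section $\Omega \subset \R^N$, $N \geq 2$, is any proper cone. We will see that uniqueness makes $t \mapsto G(b + e^t a)$ concave. The plan is to find boundary points $a$ and $b$ for which $V(b + ta)$ is bounded by the {\it same} power of $t$ near $0$ and near $\infty$. The concave function then lies above an affine function, so it is itself affine.

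Call $a \in \partial \Omega \setminus \{0\}$ {\it round} if there are $\zeta \in \cOs$ and $C > 0$ such that
\begin{equation} \label{eqn:round}
\zeta \cdot a = 0 \quad \text{and} \quad \operatorname{dist}(v, \R a)^2 \leq C |v| \, (\zeta \cdot v) \quad \text{for all } v \in \cO.
\end{equation}
The farthest point argument behind Straszewicz's theorem supplies many round vectors.

\begin{lemma} \label{lem:round}
The closed convex cone generated by the round vectors is $\cO$. The elements of $\partial \Omega^*$ which vanish at some round vector are dense in $\partial \Omega^*$.
\end{lemma}
\begin{proof}
Let $S$ be a compact hyperplane section generating $\cO$. Let $h_S$ be its support function and fix $o \in S$. For $\omega \neq 0$ parallel to the hyperplane, let $\zeta_\omega$ be the linear function which equals $h_S(\omega) - \omega \cdot v$ for $v \in S$. Every nonzero element of $\partial \Omega^*$ has this form.

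Let $a_R$ be a point of $S$ farthest from $o - R\omega$, and put $\omega_R = \omega + (a_R - o)/R$. Expanding $|v - o + R\omega|^2 \leq |a_R - o + R\omega|^2$ gives
\[
|v - a_R|^2 \leq 2R \, \omega_R \cdot (a_R - v), \quad v \in S.
\]
So $\omega_R \cdot a_R = h_S(\omega_R)$, and $a_R$ satisfies \eqref{eqn:round} with $\zeta = \zeta_{\omega_R}$. As $R \to \infty$ we have $\zeta_{\omega_R} \to \zeta_\omega$, which proves the second claim. Also $\omega \cdot a_R \to h_S(\omega)$, so $S$ is the closed convex hull of its round points. \qed
\end{proof}

We attach coordinates to each round vector $a$. Let $W$ be the largest linear subspace in the closure of $\Omega + \R a$, and put
\[
m = \dim W - 1, \qquad r = 1 + m/2.
\]
Choose linear coordinates $u = (s, x, z) \in \R \times \R^m \times \R^k$ with $a = (1, 0, 0)$ and $W = \{z = 0\}$. Denote the dual coordinates by $(\xi_s, \xi_x, \xi_z)$. Then $\Omega + \R a = \R \times \R^m \times D$ for a proper cone $D \subset \R^k$, $k \geq 1$. Hence
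\[
\Omega = \{ (s, x, z) : z \in D, \ s > q(x, z) \},
\]
where $q$ is finite, convex and positively homogeneous on $\R^m \times D$. We extend $q$ to $\R^m \times \R^k$ so that its epigraph is $\cO$. On $\Omega$, define
\[
\tau(u) = s - q(x, z) = \max \{ t : ta \leq u \}.
\]
An element of $\cOs$ which vanishes at $a$ is nonnegative on $\Omega + \R a$. Therefore
\begin{equation} \label{eqn:kills.W}
\zeta \in \cOs, \ \zeta \cdot a = 0 \quad \Longrightarrow \quad \zeta_s = 0, \ \zeta_x = 0.
\end{equation}

\begin{lemma} \label{lem:rays}
Let $a$ be round, let $(x, z) \in \R^m \times D$ and $b = (q(x, z), x, z)$. Put $\delta(h) = q((x, z) + h) + q((x, z) - h) - 2q(x, z)$.
\begin{enumerate}
\item[(i)] We have $V(b + ta) = O(t^r)$ as $t \to \infty$.
\item[(ii)] Let $E \subset \R^m \times \R^k$ be a subspace of dimension $j \geq 0$. Suppose $\delta(h) \geq c|h|^2$ for some $c > 0$ and all small $h \in E$. Then $V(b + ta) = O(t^{1 + j/2})$ as $t \downarrow 0$.
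\item[(iii)] If in (ii) we also have $\delta \geq |f|$ on $E$ for a nonzero linear function $f$ on $E$, then $V(b + ta) = O(t^{1 + (j + 1)/2})$ as $t \downarrow 0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The set $B_{b + ta}$ is a translate of $\{v : 0 \leq v \leq 2(b + ta)\}$. On this set $|v| = O(t)$, because $\Omega$ is proper. The $z$-component of $v$ is $O(1)$, because $D$ is proper. Since $\zeta \cdot v \leq 2 \zeta \cdot b$, \eqref{eqn:round} shows that the $x$-component is $O(\sqrt{t})$. So the volume is $O(t \cdot t^{m/2})$.

(ii), (iii) For $t \leq 1$, the symmetric convex body $B_{b + ta}$ lies in the fixed bounded set $B_{b + a}$. By the Brunn--Minkowski inequality, its largest section parallel to $\R \times E$ is the central one. This section consists of the points $(s', h) \in \R \times E$ with
\[
q((x, z) + h) - q(x, z) - t \leq s' \leq q(x, z) - q((x, z) - h) + t.
\]
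For given $h$, this is an interval of length $2t - \delta(h) \leq 2t$, or is empty. Hence
\[
V(b + ta) \leq C t \, \vol_j \{ h \in E : \delta(h) \leq 2t \}.
\]
Since $\delta$ is convex and $\delta(0) = 0$, the last set lies in a ball of radius $O(\sqrt{t})$ for small $t$. In case (iii) it also lies in the slab $\{|f| \leq 2t\}$. \qed
\end{proof}

\begin{theorem}[Rigidity] \label{thm:rigidity}
Let $G : \Omega \to \R$ be real analytic with positive definite Hessian $H$. Suppose that $G(tu) = G(u) - N \log t$ for $t > 0$, and that $G - \log \chi$ is bounded below. Then the following are equivalent.
\begin{enumerate}
\item[(a)] $a \cdot H(a + b) b \geq 0$ for all $a, b \in \Omega$.
\item[(b)] $H(u) \cO \subset \cOs$ for all $u \in \Omega$; that is, $-\nabla G$ reverses the order.
\item[(c)] The cone $\Omega$ is symmetric and $G - \log \chi$ is constant.
\end{enumerate}
\end{theorem}
\begin{proof}
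The implication (c) $\Rightarrow$ (b) is classical. On each irreducible factor of a symmetric cone, $\nabla^2 \log \chi(u)$ is a positive multiple of the quadratic representation of the Jordan inverse $u^{-1}$, and this is an automorphism of the factor \cite[Chapters II and III]{FK94}. Clearly (b) implies (a). From now on we assume (a).

The function $G$ tends to infinity at $\partial \Omega$, and $G(u) \geq -N \log |u| - C$. By Legendre duality \cite[Theorem 26.5]{R70}, $\xi = -\nabla G$ is a diffeomorphism from $\Omega$ onto $\Omega^*$. The identities \eqref{eqn:Euler} hold, and by Lemma \ref{lem:volume},
\begin{equation} \label{eqn:G.lower}
G \geq -\log V - C.
\end{equation}
In Steps 1 to 3, $a$ is any round vector and we use its coordinates.

\smallskip
{\it Step 1: an inequality along rays.} Let $b$ be as in Lemma \ref{lem:rays}, and put $g(t) = G(b + e^t a) + rt$. By \eqref{eqn:Euler},
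\[
g'(t) = r - e^t \xi(b + e^t a) \cdot a, \qquad g''(t) = -e^t a \cdot H(b + e^t a) b.
\]
By continuity, (a) extends to pairs in $\cO$ whose sum lies in $\Omega$. So $g$ is concave. By \eqref{eqn:G.lower} and Lemma \ref{lem:rays}(i), it is bounded below as $t \to +\infty$. Hence $g$ is nondecreasing. Since $\tau(b + e^t a) = e^t$, this says that
\begin{equation} \label{eqn:tau.ineq}
\tau(u) \leq \bar{\tau}(u) := \frac{r}{\xi(u) \cdot a}, \quad u \in \Omega.
\end{equation}
From \eqref{eqn:G.lower} and $g(t) \leq g(0)$ for $t \leq 0$, we also get
\begin{equation} \label{eqn:V.lower}
\liminf_{t \downarrow 0} t^{-r} V(b + ta) > 0.
\end{equation}
Let $M = \{u \in \Omega : \tau(u) = \bar{\tau}(u)\}$. If $V(b + ta) = O(t^r)$ as $t \downarrow 0$, then $g$ is concave and bounded below on $\R$, so it is constant. In that case the whole ray $\{b + ta : t > 0\}$ lies in $M$.

\smallskip
{\it Step 2: equality holds in \eqref{eqn:tau.ineq}.} If $m = 0$, this follows from Step 1 and Lemma \ref{lem:rays}(ii) with $E = \{0\}$. Let $m \geq 1$. We first show that $M$ has positive measure.

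Fix $z \in D$ and write $q_z = q(\cdot, z)$. The convex conjugate $q_z^*$ is finite on the nonempty open set $U = \{-\xi_x/\xi_s : \xi \in \Omega^*\}$, because $\xi_s q + \xi_x \cdot x + \xi_z \cdot z \geq 0$. By Alexandrov's theorem, for almost every $p \in U$ there are $x \in \R^m$ and $C > 0$ such that
\[
q_z^*(p + v) \leq q_z^*(p) + x \cdot v + C|v|^2 \quad \text{for small } v.
\]
Then $x = \nabla q_z^*(p)$, so $q_z(x) + q_z^*(p) = p \cdot x$. The Fenchel--Young inequality at the points $x + h$ and $p + h/(2C)$ gives
\[
q_z(x + h) \geq q_z(x) + p \cdot h + |h|^2/(4C) \quad \text{for small } h.
\]
Thus Lemma \ref{lem:rays}(ii) applies at $(x, z)$ with $E = \R^m \times \{0\}$. By Step 1, the ray above $(x, z)$ lies in $M$.

If $q_z$ had a second subgradient $p'$ at $x$, then $\delta(h, 0) \geq |(p - p') \cdot h|$. Lemma \ref{lem:rays}(iii) would give $V(b + ta) = O(t^{r + 1/2})$, contrary to \eqref{eqn:V.lower}. So $p$ is the only subgradient. At each point $(s, x, z)$ of the ray, the smooth function $s - \bar{\tau}(s, \cdot, z)$ touches $q_z$ from below at $x$, by \eqref{eqn:tau.ineq}. Its gradient there is a subgradient of $q_z$, and hence $-\nabla_x \bar{\tau} = p$ along the ray.

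Consider the smooth map $u \mapsto (\bar{\tau}(u), -\nabla_x \bar{\tau}(u), z)$ from $\Omega$ to $\R^N$. The image of $M$ is $\sigma$-compact. For each $z \in D$, it contains $(0, \infty) \times \{p\} \times \{z\}$ for almost every $p \in U$. By Fubini's theorem it has positive measure. Smooth maps preserve null sets, so $M$ has positive measure.

The function $\bar{\tau} - \tau \geq 0$ is smooth in $s$ and vanishes on $M$. Hence $\partial_s \bar{\tau} = 1$ on $M$. Since $\bar{\tau}$ is analytic, $\partial_s \bar{\tau} = 1$ on all of $\Omega$. Thus $\bar{\tau} = \tau + \beta(x, z)$ with $\beta \geq 0$, and $\partial_s G = -r/(\tau + \beta)$. As $G \to \infty$ when $\tau \downarrow 0$, we must have $\beta = 0$. We have proved that
\begin{equation} \label{eqn:key}
\xi(u) \cdot a = r / \tau(u), \quad u \in \Omega.
\end{equation}
In particular, $\tau$ and $q$ are analytic. Differentiating \eqref{eqn:key} gives
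\begin{equation} \label{eqn:grad.tau}
\tau(u) H(u) a = \xi_s(u) \nabla \tau(u).
\end{equation}
The function $\tau$ preserves the order, so $\nabla \tau(u) \in \cOs$. Hence $H(u) a \in \cOs$ for every round $a$, and Lemma \ref{lem:round} yields (b).

\smallskip
{\it Step 3: $\nabla \tau(u)$ depends only on $p(u) := -\xi_x(u)/\xi_s(u) \in \R^m$.} Let $b = u - \tau(u) a \in \cO$. By \eqref{eqn:Euler} and \eqref{eqn:grad.tau},
\[
\xi(u) = \xi_s(u) \nabla \tau(u) + H(u) b.
\]
The last term lies in $\cOs$ by (b). It vanishes at $a$, because $\nabla \tau \cdot a = 1$. So its $x$-component is zero by \eqref{eqn:kills.W}, and
\begin{equation} \label{eqn:p}
p(u) = -\nabla_x \tau(u).
\end{equation}
Since $\xi$ is a diffeomorphism, $p$ is a submersion. Its fibres are connected, as $\xi$ maps them onto convex sets.

The Hessian of $q$ has rank at most $m$ everywhere. Otherwise Lemma \ref{lem:rays}(ii) would apply with $j = m + 1$ and contradict \eqref{eqn:V.lower}. So $\ker \nabla^2 \tau$ has codimension at most $m$. By \eqref{eqn:p} it is contained in $\ker Dp$, which has codimension $m$. The two kernels are therefore equal, and $\nabla \tau$ is constant on each fibre of $p$.

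\smallskip
{\it Step 4: $H(u) \Omega = \Omega^*$ for all $u$.} Let $\zeta$ span an exposed ray of $\cOs$. This means that, for some $b_1 \in \cO$, the elements of $\cOs$ which vanish at $b_1$ are exactly the nonnegative multiples of $\zeta$. We claim that $H(u)^{-1} \zeta \in \cO$ for all $u \in \Omega$.

Write $\xi(u) = t \zeta + \zeta'$ with $t > 0$ and $\zeta' \in \partial \Omega^*$. By Lemma \ref{lem:round} and continuity, it suffices to treat the case where $\zeta'$ vanishes at a round vector $a$. Then $\zeta \cdot a > 0$, and we scale $a$ so that $\zeta \cdot a = 1$. In the coordinates of $a$, \eqref{eqn:kills.W} gives $p(u) = -\zeta_x$.

The point $u_1 = b_1 + a$ lies in $\Omega$, since no nonzero element of $\cOs$ vanishes at both $b_1$ and $a$. From $a \leq u_1$ and $\zeta \cdot u_1 = \zeta \cdot a$ we get $\tau(u_1) = 1$. By Euler's identity, $\nabla \tau(u_1) \cdot b_1 = \tau(u_1) - 1 = 0$. As $\nabla \tau(u_1) \in \cOs$ and $\nabla \tau(u_1) \cdot a = 1$, it follows that $\nabla \tau(u_1) = \zeta$. Now \eqref{eqn:p} gives $p(u_1) = -\zeta_x = p(u)$, and Step 3 gives $\nabla \tau(u) = \zeta$. By \eqref{eqn:grad.tau}, $H(u)^{-1} \zeta$ is a positive multiple of $a$. This proves the claim.

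By Straszewicz's theorem, $\cOs$ is the closed convex hull of its exposed rays. So $H(u)^{-1} \cOs \subset \cO$. Together with (b), this completes the step.

\smallskip
{\it Step 5: symmetry.} The remaining argument is of a familiar kind (compare \cite[Section 3]{W14}). Fix $u_0 \in \Omega$. By Step 4, $\Omega$ is self-dual for the inner product $H(u_0)$, and $H(u_0)^{-1} H(u) \in \mathrm{Aut}(\Omega)$ for all $u$. The third derivative of $G$ is symmetric and $H$ is homogeneous of degree $-2$. Therefore the map $u \mapsto H(u_0)^{-1} H(u) u_0$ has derivative $-2I$ at $u_0$, and the orbit of $u_0$ contains a neighbourhood of $u_0$. Thus all orbits are open. Since $\Omega$ is connected, it is homogeneous, and hence symmetric.

Now $\log \chi$ also satisfies (a), by the implications proved at the start. So \eqref{eqn:key} holds for both $G$ and $\log \chi$. Its right side depends only on $\Omega$ and $a$, and the round vectors span $\R^N$. Hence $\nabla G = \nabla \log \chi$. \qed
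\end{proof}

\begin{corollary}[Vinberg's $*$-map]
The map $-\nabla \log \chi : \Omega \to \Omega^*$ of a proper cone reverses the order if and only if the cone is symmetric. The same holds for its inverse.
\end{corollary}
\begin{proof}
For the first claim, take $G = \log \chi$. The inverse map is the negative gradient of the conjugate of $\log \chi$. By Lemma \ref{lem:volume} applied to $\Omega^*$, this conjugate is at least $\log \chi_* - C$. It equals $\log \chi_*$ up to a constant when $\Omega$ is symmetric. Now apply Theorem \ref{thm:rigidity} on $\Omega^*$. \qed
\end{proof}

\section{Dirichlet perturbation on a convex set} \label{sec:Dirichlet}
Fix a noise level $\sigma > 0$, and let $\lambda = -\sigma$ and $\alpha = 1/\sigma$. In the Dirichlet perturbation \cite{TWYZ25,WZ22}, the statistic has components $y^i = \eta^i D^i / D^0$, where $(D^0, \ldots, D^d)$ is a Dirichlet vector with all parameters equal to $\alpha/N$. Its density on $K = (0, \infty)^d$ is proportional to
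\[
(1 + \lambda \theta \cdot y)^{-\alpha} \prod_{i = 1}^d (y^i)^{\alpha/N - 1}, \qquad \lambda \theta^i = 1/\eta^i.
\]
For this set $\chi(\tilde{y}) = 1/\prod_i y^i$. Accordingly, we define the {\it perturbation model} on a general $K$ to be the family \eqref{eqn:family} with
\begin{equation} \label{eqn:perturbation}
\dd \nu(y) = \chi(\tilde{y})^{1 - \alpha/N} \dd y, \quad y \in K.
\end{equation}
Up to a constant factor, $\chi(\tilde{y})$ is the volume of the polar of $K - y$. The construction commutes with projective changes of coordinates. On the unit ball, \eqref{eqn:perturbation} is a multiple of $(1 - |y|^2)^{(\alpha - N)/2} \dd y$, which has finite mass only if $(d - 1)\sigma < 1$. So the next theorem covers every noise level at which the model exists on all convex sets.

\begin{theorem}[Perturbation model] \label{thm:Dirichlet}
Let $(d - 1)\sigma < 1$. On every $K$, the perturbation model is well defined, is volume-bounded and satisfies Assumption \ref{ass:steep}. It is unimodal if and only if the cone over $K$ is symmetric.
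\end{theorem}
\begin{proof}
We show that the ratio $R(\xi) = Z(\xi)/\chi_*(\xi)^{\alpha/N}$ lies between two positive constants which depend only on $d$ and $\sigma$. We have
\[
\Gamma(\alpha) Z(\xi) = \int_\Omega e^{-\xi \cdot u} \chi(u)^{1 - \alpha/N} \dd u.
\]
Replacing $(\Omega, \xi)$ by $(A\Omega, A^{-\top} \xi)$ multiplies both this integral and $\chi_*(\xi)^{\alpha/N}$ by $|\det A|^{\alpha/N}$. So we may assume that $\xi = (1, 0)$ and that $K$ is bounded with volume one. Then $\chi_*(\xi) = d!$, and by Lemma \ref{lem:volume}, $R(\xi)$ is comparable to
\begin{equation} \label{eqn:integral}
\int_K V(\tilde{y})^{\alpha/N - 1} \dd y.
\end{equation}
Here $V(\tilde{y}) \leq 2^N/N$, because $\tilde{y} + B_{\tilde{y}} \subset \{v \in \cO : \xi \cdot v \leq 2\}$.

Let $\kappa(y)$ be the least volume of the part of $K$ in a closed half-space containing $y$. For $u = \tilde{y}$, the set $\{v \in \cO : \xi_u \cdot v \leq N\}$ has volume $N^N \chi_*(\xi_u)/N!$. It contains a pyramid of height one whose base $\{y' \in K : \xi_u \cdot \tilde{y}' \leq N\}$ has volume at least $\kappa(y)$. So Lemma \ref{lem:volume} gives $V(\tilde{y}) \geq c \, \kappa(y)$.

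We now use the standard bound on the wet part: for every convex body of volume one, $\vol \{\kappa \leq t\} \leq C(d) \, t^{2/(d + 1)}$. (The volume of the wet part at level $1/n$ is at most a constant times the expected volume missed by the convex hull of $n$ uniform points \cite{BL88}, and the latter is largest for the ball \cite{G74}.) It follows that
\[
\vol \{ y \in K : V(\tilde{y}) \leq t \} \leq C t^{2/N}, \quad t > 0.
\]
Since $\alpha > d - 1$ means $\alpha/N - 1 > -2/N$, the integral \eqref{eqn:integral} is bounded above. It is bounded below because $V(\tilde{y})$ is comparable to $1$ on a set of volume at least $1/2$.

Thus $Z$ is finite on $\Omega^*$ and the family is volume-bounded. Moreover $Z$ tends to infinity at $\partial \Omega^*$, so it is infinite there by monotone convergence. This gives Assumption \ref{ass:steep}. If $\Omega$ is symmetric, the invariance noted above shows that $R$ is constant. The result follows from Theorem \ref{thm:main}. \qed
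\end{proof}

When $\lambda \leq -1/N$, unimodality also determines the reference measure and the value of $\lambda$.

\begin{corollary}[Bounded densities] \label{cor:bounded}
Let $K$ be bounded, let $\nu$ have a bounded positive density on $K$, and let $\lambda \leq -1/(d + 1)$. The family is unimodal if and only if $\lambda = -1/(d + 1)$, the density is constant almost everywhere, and the cone over $K$ is symmetric.
\end{corollary}
\begin{proof}
Sufficiency is the case $\sigma = 1/N$ of Theorem \ref{thm:Dirichlet}. Conversely, let the family be unimodal, so that Assumption \ref{ass:steep} holds. Since $\alpha \leq N$, H\"older's inequality gives \eqref{eqn:bound}. By Theorem \ref{thm:main}, $\Omega$ is symmetric and \eqref{eqn:bound} is an equality for some $C > 0$.

Let $f_\xi$ be the function $1/(\xi \cdot \tilde{y})$ divided by its norm in $L^N(K)$. As $\xi$ tends to a nonzero point of $\partial \Omega^*$, this norm tends to infinity, so $f_\xi \to 0$ pointwise on $K$. If $\alpha < N$, uniform integrability gives $\int f_\xi^\alpha \dd \nu \to 0$, which contradicts the equality. Hence $\alpha = N$ and $Z$ is a multiple of $\chi_*$. By uniqueness of the Laplace transform, the density is constant. \qed
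\end{proof}

\begin{corollary}[Fitting centroids] \label{cor:centroid}
Let $K$ be bounded. The cone over $K$ is symmetric if and only if the following holds for every nonempty finite set $Y \subset K$. Among the projective transformations which send no point of $\overline{K}$ to infinity, exactly one, up to composition on the left with affine maps, sends $K$ and $Y$ to sets with the same centroid.
\end{corollary}
\begin{proof}
Translate $K$ so that $0 \in K$, and take $\lambda = -1/N$ and $\dd\nu = \dd y$. Up to affine maps, the transformations in question are $y \mapsto y/(1 + \lambda \theta \cdot y)$, with $\theta \in \Theta$ uniquely determined \cite[Section 2.1]{I14}. The Jacobian is $(1 + \lambda \theta \cdot y)^{-N}$, so the image of $K$ has centroid $\nabla \varphi(\theta)$. Hence the two centroids agree exactly when $\nabla \ell(\theta) = 0$ for the sample $Y$. Apply Theorems \ref{thm:main} and \ref{thm:Dirichlet}, using Remark \ref{rem:open} to separate repeated points. \qed
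\end{proof}

We end by showing that the volume bound cannot be dropped from Theorem \ref{thm:main}. We do not classify the unimodal families which violate it.

\begin{example}[A heavy boundary]
Let $K$ be the square of Example \ref{eg:square}, let $\nu$ be the counting measure on its vertices $v_1, \ldots, v_4$ (in cyclic order), and let $\alpha > 3$. We claim that the family is unimodal, although $\Omega$ is not symmetric. Since $\ell \to -\infty$ at the boundary of the bounded convex set $\Theta$, it suffices to show that every critical point is a nondegenerate local maximum \cite{MSS81}.

Let $\xi$ be a critical point of $L$, and put $h_j = \xi \cdot \tilde{v}_j$ and $P_j = h_j^{-\alpha}/Z(\xi)$. Scale $\xi$ so that $h_1 + h_3 = h_2 + h_4 = 1$. Write each $\tilde{y}_i/(\xi \cdot \tilde{y}_i)$ as a convex combination of the $\tilde{v}_j/h_j$, and let $Q$ be the average of the coefficient vectors. The equation $\nabla L(\xi) = 0$ says that $Q = P + t(h_1, -h_2, h_3, -h_4)$ for some $t$. After relabelling, $t \geq 0$ and $h_1 \leq 1/2 \leq h_2$. Since $Q \geq 0$, we have $P_2 \geq t h_2$, $P_4 \geq t h_4$ and $P_1 \geq P_2 \geq t/2$.

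Let $\zeta \neq 0$ and $x_j = \zeta \cdot \tilde{v}_j/h_j$, with $\sum_j P_j x_j = 0$. This condition defines a complement of $\R \xi$. Put $c = h_1 x_1 + h_3 x_3 = h_2 x_2 + h_4 x_4$. Then $h_2 x_2^2 + h_4 x_4^2 \geq c^2$ and $h_1 x_1^2 + h_3 x_3^2 - c^2 = (h_1/h_3)(x_1 - c)^2$. Therefore
\[
\sum_j (Q_j - P_j) x_j^2 \leq t (x_1 - c)^2 \leq 3t \left( \tfrac{1}{2} x_1^2 + c^2 \right) \leq 3 \sum_j P_j x_j^2.
\]
By Jensen's inequality,
\[
\frac{1}{N} \, \zeta \cdot \nabla^2 L(\xi) \zeta \geq (\alpha + 1) \sum_j P_j x_j^2 - \sum_j Q_j x_j^2 \geq (\alpha - 3) \sum_j P_j x_j^2 > 0,
\]
which proves the claim.
\end{example}

\end{document}
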